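# The Price of Completeness Guarantees for Incomplete Ontology Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalable ontology reasoner is usually incomplete, but it may still compute all answers to a particular query w.r.t. a particular ontology on every data set. Cuenca Grau, Motik, Stoilos, and Horrocks showed that finitely many black-box tests can often certify this, provided that the reasoner is *first-order reproducible*. We show that, for sound reasoners of this kind, certifiable completeness can cost much more than completeness.

We present a two-axiom $\mathcal{ELU}$ ontology and an atomic query for which exhaustive test suites exist, and for which some complete reasoner answers every fixed union of conjunctive queries (UCQ) in NL. Yet every sound first-order reproducible reasoner that can be certified, even by adaptive tests, is coNP-hard in data complexity on some fixed UCQ. For a datalog ontology, we prove a similar gap between NL and PTime. Both lower bounds are tight. We then prove a general limit: over any $\mathcal{ALCHI}$ ontology, certifying such a reasoner for a Boolean UCQ without individuals forces coNP-hardness unless the query is rewritable into monadic datalog. For satisfiability checking, this condition is exact if PTime ≠ NP and the ontology may be extended with concept definitions.

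## 1. Introduction

Query answering over expressive ontologies is intractable in the size of the data, so many applications rely on rule-based reasoners that answer every fixed query in polynomial time but may miss answers. Often, however, the ontology $\mathcal T$ and an important query $\mathcal Q$ are known in advance. It is then enough for the reasoner to be *$(\mathcal Q,\mathcal T)$-complete*, that is, to find all answers to $\mathcal Q$ w.r.t. $\mathcal T$ on every data set.

Building on work by Stoilos, Cuenca Grau, and Horrocks (2010), Cuenca Grau, Motik, Stoilos, and Horrocks (2012) developed a theory of finite *test suites* that establish this property. Their aim is to combine the scalability of an incomplete system with the guarantees of a complete one. To handle recursive ontologies, they assume that the reasoner is *first-order reproducible*: it behaves like exact reasoning in some unknown theory. Under this assumption, a test suite exists whenever the relevant part of $\mathcal T$ can be expressed by disjunctive existential rules that $\mathcal T$ entails.

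Such a suite serves its purpose only if a scalable reasoner can pass it. Their Theorem 3.38 gives an example in which every exhaustive suite rejects *some* complete reasoner. This leaves room for a natural improvement: whenever a scalable complete reasoner exists, one might hope to certify at least one such reasoner by choosing the tests well. In this paper, we show that this is impossible. All our lower bounds concern sound, first-order reproducible reasoners.

In Section 3 we call a reasoner *certifiable* if finitely many observations of its behaviour imply its $(\mathcal Q,\mathcal T)$-completeness. This covers all exhaustive test suites and all adaptive testing procedures. We then show that a reasoner that passes essentially disjunctive tests is coNP-hard on some fixed union of conjunctive queries (UCQ). The link between disjunction and coNP-hardness goes back to Schaerf (1993). It was established for individual description logic ontologies by Lutz and Wolter (2017), and for ontologies invariant under disjoint unions by Hernich, Lutz, Papacchini, and Wolter (2017). The unknown theory of a reasoner need not have this invariance, so we prove a variant that does not require it.

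In Section 4 we present two ontologies over which an atomic query amounts to graph reachability. For both, a complete reasoner answers every fixed UCQ in NL, and an exhaustive test suite exists. For the first, which has two $\mathcal{ELU}$ axioms, every certifiable reasoner is coNP-hard, even if the tester is promised a polynomial-time reasoner. For the second, which is a datalog program, every certifiable reasoner is PTime-hard. Both bounds are attained.

In Section 5 we consider all $\mathcal{ALCHI}$ ontologies and all Boolean UCQs without individuals. We show that certification forces coNP-hardness unless the query is rewritable into *monadic* datalog. Completeness includes the detection of unsatisfiable data, so an ontology that merely encodes 2-colourability forces coNP-hardness for every target query. For satisfiability checking we also prove a converse, up to adding concept definitions. The closest earlier result is due to Cuenca Grau, Motik, Stoilos, and Horrocks (2013, Theorem 22), who exhibit an $\mathcal{ELU}$ ontology and a query that has a datalog rewriting, but none that the ontology entails. That result concerns one ontology and plain datalog, whereas tests can use existential quantifiers and disjunction, and reasoners can use arbitrary first-order theories.

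In all our results, the hard query differs from $\mathcal Q$, and it can use existential variables and predicates outside $\mathcal T$. Thus, we do not exclude a system that is fast on $\mathcal Q$ and slow elsewhere. Our bounds apply to general-purpose systems, such as rule engines, that scale on every fixed query.

## 2. Preliminaries

In this section we fix our notation and recall the framework of Cuenca Grau et al. (2012).

### 2.1 Description Logics and First-Order Logic

We use first-order logic without function symbols. As in that framework, equality is not built in. An *ABox* is a finite set of facts and a *TBox* is a finite set of sentences. Throughout, the TBox $\mathcal T$ and the target query $\mathcal Q$ contain no individuals and use only unary predicates (*concepts*) and binary predicates (*roles*). The ABoxes and queries used in tests are unrestricted. We write $\mathsf{sig}(\mathcal T)$ for the set of predicates in $\mathcal T$.

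An $\mathcal{ALCHI}$-TBox consists of role inclusions and of concept inclusions built with Boolean connectives, $\exists$, and $\forall$; inverse roles are allowed. An $\mathcal{ELU}$-TBox has only concept inclusions built with $\top$, $\sqcap$, $\sqcup$, and $\exists$ over atomic roles.

We view ABoxes and conjunctions of atoms as structures. We write $\mathcal I\to\mathcal J$ if there is a homomorphism from $\mathcal I$ to $\mathcal J$, and we call a homomorphism from a conjunction a *match*. To add a *twin* of an element $d$, we add a new element $d'$ and let an atom hold exactly if it holds after replacing $d'$ with $d$. This preserves the truth of all sentences.

### 2.2 Rules and Queries

A *rule* is a sentence
$$\forall\vec x.\Big[\beta(\vec x)\to\bigvee_{i=1}^m\exists\vec y_i.\varphi_i(\vec x,\vec y_i)\Big],$$
where $m\ge0$, the tuple $\vec x$ is nonempty, and the *body* $\beta$ and the $\varphi_i$ are possibly empty conjunctions of atoms over $\mathsf{sig}(\mathcal T)$ without individuals. As a structure, $\beta$ has domain $\vec x$. The rule is *safe* if each variable in $\vec x$ occurs in an atom of $\beta$; we do not require this in general. A *subrule* is obtained by deleting zero or more disjuncts. A rule is *Horn* if $m\le1$. Horn rules are preserved under direct products.

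A *UCQ* $\mathcal Y$ is a finite disjunction of conjunctive queries (CQs) of the same arity, and it is *Boolean* if this arity is zero. A tuple $\vec a$ of individuals from $\mathcal A$ and $\mathcal Y$ is an *answer* w.r.t. a set of sentences $\mathcal F$ and an ABox $\mathcal A$ if $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$. The empty Boolean UCQ is written $\bot$; it checks unsatisfiability.

### 2.3 Reasoners and Test Suites

Fix a TBox $\mathcal T$. A *theory* is a possibly infinite set of sentences whose individuals, and whose predicates outside $\mathsf{sig}(\mathcal T)$, are *internal*: they never occur in ABoxes or queries. Predicates that are neither internal nor in $\mathsf{sig}(\mathcal T)$ are *foreign*.

A *first-order reproducible abstract reasoner* is a computable function that, given $\mathcal T$, checks satisfiability and answers all UCQs exactly as some theory $\mathcal F$ does (Cuenca Grau et al., 2012, Definitions 3.2 and 3.33). Its behaviour on other TBoxes is irrelevant here. We therefore define a *reasoner* to be a theory $\mathcal F$ for which $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$ is decidable given $\mathcal A$, $\mathcal Y$, and $\vec a$. A reasoner $\mathcal F$ is

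- *sound* if $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$ always implies $\mathcal T\cup\mathcal A\models\mathcal Y(\vec a)$;
- *$(\mathcal Q,\mathcal T)$-complete* if the converse always holds for $\mathcal Y\in\{\mathcal Q,\bot\}$;
- *tractable* if, for each fixed $\mathcal Y$, the entailment $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$ is decidable in polynomial time; and
- *coNP-hard* (*PTime-hard*) if, for some fixed Boolean $\mathcal Y$, deciding $\mathcal F\cup\mathcal A\models\mathcal Y$ is coNP-hard (PTime-hard) under logspace reductions.

We write $\mathcal C_{\mathsf{snd}}$ for the class of sound reasoners and $\mathcal C_{\mathsf{tr}}$ for the class of sound and tractable reasoners. Lower bounds need soundness, since an unsatisfiable theory is trivially complete.

A *test suite* is a finite set of pairs $\langle\mathcal A,\mathcal Y\rangle$. A reasoner *passes* it if, on each pair, it finds all answers that hold w.r.t. $\mathcal T$. The suite is *exhaustive* for a class if every member of the class that passes it is $(\mathcal Q,\mathcal T)$-complete. We use the following case of the main positive result for these reasoners.

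**Theorem 2.1** (Cuenca Grau et al., 2012, Theorem 3.43). *Let $\mathcal T$ be an $\mathcal{ALCHI}$-TBox or a datalog program. Let $\mathcal F$ be a $(\mathcal Q,\mathcal T)$-complete reasoner that is a finite set of safe rules with $\mathcal T\models\mathcal F$. Then $\mathcal F$ passes a test suite that is exhaustive for all reasoners.*

## 3. Certifiable Reasoners

In this section we show that all that testing can establish about a reasoner is a finite set of rules, and we determine what it costs to satisfy these rules.

### 3.1 Certificates

**Definition 3.1.** *A reasoner $\mathcal F\in\mathcal C$ is* certifiable *for $\mathcal Q$ and $\mathcal T$ in the class $\mathcal C$ if there is a finite set $\mathbf O$ of pairs $\langle\mathcal A,\mathcal Y\rangle$ such that every reasoner in $\mathcal C$ with the same answers as $\mathcal F$ on $\mathbf O$ is $(\mathcal Q,\mathcal T)$-complete.*

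If $\mathcal F$ passes a suite that is exhaustive for $\mathcal C$ or for a larger class, then we can take that suite as $\mathbf O$. Similarly, if an adaptive procedure accepts $\mathcal F$ and accepts no incomplete member of $\mathcal C$, then we can take the calls that it makes on $\mathcal F$, including its satisfiability checks.

The next lemma translates between tests and rules. Its second part extends Proposition 2.1 of Cuenca Grau et al. (2012). A structure *refutes* a set of rules if it violates every rule in the set.

**Lemma 3.2.**

1. *From $\mathcal A$, $\mathcal Y$, and $\vec a$ one can compute a rule $r$ such that, for each theory $\mathcal F$, we have $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$ if and only if $\mathcal F\models r$.*
2. *From a finite set $V$ of rules one can compute an ABox $\mathcal A_V$ and a Boolean UCQ $\mathcal Y_V$ such that each model of $\mathcal A_V$ that falsifies $\mathcal Y_V$ refutes $V$. Moreover, a theory $\mathcal F$ has a model refuting $V$ if and only if $\mathcal F\cup\mathcal A_V\not\models\mathcal Y_V$.*

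*Proof.* (1) Let $\vec c$ be a nonempty list of distinct individuals that includes those of $\mathcal A$ and $\mathcal Y$. The body of $r$ consists of the facts of $\mathcal A$ over $\mathsf{sig}(\mathcal T)$. For each CQ of $\mathcal Y$, substitute individuals from $\vec c$ in all possible ways for the variables that occur in its answer tuple or in its foreign atoms. Whenever the answer tuple becomes $\vec a$ and all foreign atoms become facts of $\mathcal A$, take the existential closure of the remaining atoms as a disjunct. Finally, replace $\vec c$ with universally quantified variables.

Clearly, $\mathcal F\models r$ implies $\mathcal F\cup\mathcal A\models\mathcal Y(\vec a)$. Conversely, let a model of $\mathcal F$ violate $r$ at a tuple $\vec d$. By adding twins, we can assume that the entries of $\vec d$ are distinct. Interpret $\vec c$ as $\vec d$, and let the foreign predicates hold exactly as stated in $\mathcal A$. This gives a model of $\mathcal F\cup\mathcal A$ that falsifies $\mathcal Y(\vec a)$.

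(2) For each $r\in V$, take fresh individuals $\vec c_r$ and a fresh foreign predicate $P_r$. Add $\beta(\vec c_r)$ and $P_r(\vec c_r)$ to $\mathcal A_V$, where $\beta$ is the body of $r$. For each disjunct of $r$, add $\exists\vec x,\vec y_i.[P_r(\vec x)\wedge\varphi_i]$ to $\mathcal Y_V$. A model of $\mathcal A_V$ that falsifies $\mathcal Y_V$ violates $r$ at $\vec c_r$. Conversely, in a model refuting $V$, interpret $\vec c_r$ as a tuple violating $r$, and let $P_r$ hold only of this tuple. □

Hence, a theory is a reasoner exactly if the set of rules that it entails is decidable. Also, predicates of high arity are inessential here and below: a foreign fact $P(c_1,\dots,c_n)$ can be replaced by $P_1(e,c_1),\dots,P_n(e,c_n)$, where the fresh individual $e$ is interpreted by a new twin.

**Lemma 3.3.** *Let $\mathcal F$ be certifiable for $\mathcal Q$ and $\mathcal T$ in $\mathcal C_{\mathsf{snd}}$ (resp. $\mathcal C_{\mathsf{tr}}$). Then there is a finite set $\Sigma$ of rules such that $\mathcal F\models\Sigma$ and every reasoner (resp. tractable reasoner) $\mathcal G$ with $\mathcal G\models\Sigma$ is $(\mathcal Q,\mathcal T)$-complete, whether or not $\mathcal G$ is sound.*

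*Proof.* Let $\Sigma$ contain the rule from Lemma 3.2(1) for each answer of $\mathcal F$ on $\mathbf O$. Given $\mathcal G$, let $\mathcal F'=\{\varphi\vee\psi\mid\varphi\in\mathcal F,\ \psi\in\mathcal G\}$. Its models are the models of $\mathcal F$ together with those of $\mathcal G$, so its answers are the common answers of $\mathcal F$ and $\mathcal G$. Thus, $\mathcal F'$ is a sound reasoner, and it is tractable if $\mathcal F$ and $\mathcal G$ are. Since $\mathcal G\models\Sigma$, it agrees with $\mathcal F$ on $\mathbf O$. Therefore $\mathcal F'$ is $(\mathcal Q,\mathcal T)$-complete, and so is $\mathcal G$. □

We call $\Sigma$ a *certificate* of $\mathcal F$.

### 3.2 The Cost of Disjunctive Tests

Disjunction alone does not make a reasoner hard. For example, the theory $\{\forall x.A(x)\vee\forall x.B(x)\}$, considered by Hernich et al. (2017), is tractable. Hardness arises when both alternatives are needed within one model.

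**Lemma 3.4.** *Let $\mathcal F$ be a reasoner, let $V$ be a finite set of rules, and let $r$ be a rule $\beta\to\psi_0\vee\psi_1$ whose disjuncts are split into two groups. Assume that every model of $\mathcal F$ refuting $V$ satisfies $r$, and that some model of $\mathcal F$ refutes $V\cup\{\beta\to\psi_0,\ \beta\to\psi_1\}$. Then $\mathcal F$ is coNP-hard.*

*Proof.* Take a fresh foreign predicate $K_s$ for each $s\in\{0,1\}^3$, and let $\mathcal Y$ be a UCQ equivalent to
$$\mathcal Y_V\vee\bigvee_s\exists\vec x_1,\vec x_2,\vec x_3.\big[K_s(\vec x_1,\vec x_2,\vec x_3)\wedge\psi_{s_1}(\vec x_1)\wedge\psi_{s_2}(\vec x_2)\wedge\psi_{s_3}(\vec x_3)\big].$$
Given a 3CNF formula, extend $\mathcal A_V$ to an ABox $\mathcal A$ as follows. For each propositional variable $v$, add $\beta(\vec c_v)$ with fresh individuals $\vec c_v$. For each clause, add $K_s(\vec c_{v_1},\vec c_{v_2},\vec c_{v_3})$, where the $j$-th literal of the clause is false exactly when $v_j=s_j$.

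Suppose that a model of $\mathcal F\cup\mathcal A$ falsifies $\mathcal Y$. It refutes $V$, so it satisfies $r$. For each $v$, choose $\alpha(v)$ such that $\psi_{\alpha(v)}(\vec c_v)$ holds. Since $\mathcal Y$ is false, $\alpha$ satisfies every clause.

Conversely, let $\alpha$ be a satisfying assignment, and take the model provided by the assumption. Interpret the symbols of $\mathcal A_V$ as in Lemma 3.2(2), interpret $\vec c_v$ as a match of $\beta$ at which $\psi_{1-\alpha(v)}$ fails, and let each $K_s$ hold only as stated in $\mathcal A$. Each clause has a position $j$ with $s_j=1-\alpha(v_j)$, so $\mathcal Y$ is false.

Thus, $\mathcal F\cup\mathcal A\models\mathcal Y$ exactly if the formula is unsatisfiable. □

**Theorem 3.5.** *Let $\mathcal F$ be a sound reasoner that is not coNP-hard, let $\Sigma$ be a finite set of rules with $\mathcal F\models\Sigma$, and let $\mathcal N$ be a model of $\mathcal T$. Then each rule in $\Sigma$ has a Horn subrule that is true in $\mathcal N$.*

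*Proof.* For a structure $\mathcal I$, let $V(\mathcal I)$ be the finite set of subrules of rules in $\Sigma$ that $\mathcal I$ violates. By soundness and Lemma 3.2(2), $\mathcal F$ has a model $\mathcal I$ with $V(\mathcal I)\supseteq V(\mathcal N)$. Choose one for which $V(\mathcal I)$ is maximal.

Given $r\in\Sigma$, let $r'$ be a subrule of $r$ that is true in $\mathcal I$ and has as few disjuncts as possible. By maximality, $r'$ holds in every model of $\mathcal F$ refuting $V(\mathcal I)$. If $r'$ had two or more disjuncts, we could split them into two nonempty groups. Then $\mathcal I$ would violate both resulting subrules, and $\mathcal F$ would be coNP-hard by Lemma 3.4. Hence $r'$ is Horn. It is true in $\mathcal N$ since $r'\notin V(\mathcal I)$. □

**Remark 3.6.** The same conclusion holds, without any assumption about complexity, for every sound reasoner whose models are closed under direct products. Indeed, if such a reasoner entails no Horn subrule of $r$, then a product of countermodels violates $r$; and each rule that it entails is true in $\mathcal N$ by soundness. The proofs of Theorems 4.1 and 5.1 use the absence of coNP-hardness only through Theorem 3.5. So, wherever they force coNP-hardness, they also unconditionally rule out certifiable sound reasoners given by datalog or by disjunction-free existential rules.

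## 4. Lower Bounds for Reachability Queries

In this section, $\mathcal Q$ is the atomic query $D(x)$. We present two TBoxes for which $\mathcal Q$ is easy to answer but every certifiable sound reasoner is as hard as reasoning with the whole TBox.

### 4.1 A Disjunctive TBox

Our first TBox is a disjunctive variant of the example in Theorem 3.38 of Cuenca Grau et al. (2012):
$$\mathcal T_1=\{\ \exists R.(A\sqcup B)\sqsubseteq A\sqcup B,\quad C\sqcap(A\sqcup B)\sqsubseteq D\ \}.$$
Intuitively, a reasoner can propagate $A\sqcup B$ cheaply using an internal predicate, but tests cannot see that it does so. To be certified, it must expose a disjunction.

**Theorem 4.1.** *The following claims hold for $\mathcal Q$ and $\mathcal T_1$.*

1. *Some sound and $(\mathcal Q,\mathcal T_1)$-complete reasoner answers every fixed UCQ in NL.*
2. *Some sound reasoner passes a test suite that is exhaustive for all reasoners, and answers every fixed UCQ in coNP.*
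3. *Every reasoner that is certifiable in $\mathcal C_{\mathsf{snd}}$ or in $\mathcal C_{\mathsf{tr}}$ is coNP-hard.*

*Proof.* (1) Take the following linear datalog program, where $Z$ is internal:
$$A(x)\to Z(x),\quad B(x)\to Z(x),\quad R(x,y)\wedge Z(y)\to Z(x),\quad C(x)\wedge Z(x)\to D(x).$$
It is sound, since each model of $\mathcal T_1$ satisfies it with $Z$ interpreted as $A\sqcup B$. It is complete, since its least model over an ABox becomes a model of $\mathcal T_1$ when $A$ is enlarged to $Z$.

(2) $\mathcal T_1$ is equivalent to a disjunctive datalog program, to which Theorem 2.1 applies. A countermodel for a UCQ can be guessed over the individuals of the input.

(3) Assume that $\mathcal F$ is certifiable and not coNP-hard. Let $\Sigma$ be its certificate, and let $n\geq 1$ bound the number of variables in each body in $\Sigma$. Consider the ABox
$$\mathcal P=\{C(a_0),R(a_0,a_1),\dots,R(a_{n-1},a_n),A(a_n)\},$$
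for which $\mathcal T_1\cup\mathcal P\models D(a_0)$. Call a connected conjunction $\gamma$ over $\mathsf{sig}(\mathcal T_1)$ *bad* if it has at most $n$ variables and $\gamma\not\to\mathcal P$. Let $\mathcal G$ contain, for each bad $\gamma$, the datalog rules that derive from $\gamma$ all atoms over its variables. Let $\mathcal G$ also contain the facts $A(o),B(o),C(o),D(o),R(o,o)$ for an internal individual $o$.

Up to renaming variables, $\mathcal G$ is a finite datalog program, so it is a tractable reasoner. The disjoint union of $\mathcal P$ and $o$ is a model of $\mathcal G$ in which $D(a_0)$ is false, so $\mathcal G$ is not $(\mathcal Q,\mathcal T_1)$-complete. We show that $\mathcal G\models\Sigma$, which contradicts Lemma 3.3.

Let $r\in\Sigma$ have body $\beta$. Call a variable *active* if a possibly empty $R$-path leads from it to a variable in $A$ or $B$. For $X\in\{A,B\}$, obtain $\beta^X$ from $\beta$ by adding $X$ to all active variables, and $D$ to all active variables in $C$. The disjoint union of $\beta^A$ and $\beta^B$ is a model of $\mathcal T_1$ in which $\beta$ has a match. By Theorem 3.5, it satisfies a subrule $\beta\to\exists\vec y.\varphi$ of $r$. Hence, there are matches $h_A$ and $h_B$ of $\varphi$ in this union that send $\vec x$ to its copies in $\beta^A$ and $\beta^B$, respectively.

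Now let $\mu$ be a match of $\beta$ in a model of $\mathcal G$. We extend $\mu$ to each connected component $\varphi'$ of $\varphi$. If $\varphi'$ contains no variable of $\vec x$, we map it to $o$. Otherwise, there is a component $\gamma$ of $\beta$ such that $h_A$ and $h_B$ map $\varphi'$ into $\gamma^A$ and $\gamma^B$.

- If $\gamma$ is bad, then all atoms hold on the image of $\gamma$ under $\mu$. We use $\mu\circ h_A$.
- Otherwise, $\gamma\to\mathcal P$, so $\gamma$ has no $B$- or $D$-atoms. It also has no $R$-path from $C$ to $A$, as such a path would need $n+1$ distinct variables. Hence $\gamma^A$ has no $B$- or $D$-atoms, and neither has $\varphi'$. Since $\gamma^B$ differs from $\gamma$ only in $B$-atoms, $h_B$ is a match of $\varphi'$ in $\gamma$. We use $\mu\circ h_B$.

Thus $\mathcal G\models r$, as required. □

### 4.2 A Datalog TBox

We next show that certification has a price even without disjunction. We use roles $O_0,O_1$ (opening brackets), $C_0,C_1$ (closing brackets), $B$ (balanced), and $W$ (wrong), and concepts $S$ (start), $E$ (end), and $D$. The TBox $\mathcal T_2$ consists of the following datalog axioms, where $i\in\{0,1\}$ and $X$ ranges over all six roles:
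$$
\begin{array}{ll}
O_i\circ C_i\sqsubseteq B & O_i\circ C_{1-i}\sqsubseteq W\\
X\circ B\sqsubseteq X & B\circ X\sqsubseteq X\\
X\circ W\sqsubseteq W & W\circ X\sqsubseteq W\\
S(x)\wedge C_i(x,y)\to W(x,y)\qquad & O_i(x,y)\wedge E(y)\to W(x,y)\\
S\sqcap\exists B.E\sqsubseteq D & S\sqcap\exists W.E\sqsubseteq D
\end{array}
$$
Intuitively, $\mathcal T_2$ parses each walk from $S$ to $E$ and derives $D$ whatever the outcome. A complete reasoner can therefore skip the parsing, but we will see that a certifiable one cannot.

A word of brackets is *balanced* if repeated deletion of factors $O_iC_i$ reduces it to the empty word. Deciding whether a directed graph labelled with these four brackets has a balanced walk between two given distinct vertices is PTime-complete (Greenlaw, Hoover, & Ruzzo, 1995; Reps, 1996).

**Lemma 4.2.** *Let $\mathcal A$ be an ABox.*

1. *$\mathcal T_2\cup\mathcal A\models D(a)$ if and only if $D(a)\in\mathcal A$, or $S(a)\in\mathcal A$ and a nonempty walk along the six roles leads in $\mathcal A$ from $a$ to an individual in $E$.*
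2. *If $\mathcal A$ has no $B$- or $W$-facts, then each derived $B$-fact spans a balanced walk of $\mathcal A$.*
3. *If $\mathcal A$ is a nonempty balanced path with $S$ only at its start and $E$ only at its end, then no $W$-fact is derived.*

*Proof.* (1) Each derived role fact spans a nonempty walk, which gives the forward direction. Conversely, take a shortest nonempty walk from $a$ to $E$ in the least model. If it had two or more edges, it would contain no $B$, no $W$, and no opening bracket followed by a closing one. It would then begin with a closing bracket or end with an opening one. That edge would have a parallel $W$-edge, which would shorten the walk. So the walk has one edge, which is a $B$- or $W$-edge or has a parallel $W$-edge. In each case, $D(a)$ is derived.

(2) Role facts other than $W$-facts are derived without using $W$. By induction, each $B$-fact spans a balanced walk, and each bracket fact spans a walk that reduces to that bracket.

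(3) By the same invariant, the first $W$-fact would require a factor that reduces to $O_iC_{1-i}$, a prefix that reduces to $C_i$, or a suffix that reduces to $O_i$. A balanced word has none of these. □

**Theorem 4.3.** *The following claims hold for $\mathcal Q$ and $\mathcal T_2$.*

1. *Some sound and $(\mathcal Q,\mathcal T_2)$-complete reasoner answers every fixed UCQ in NL.*
2. *Some sound and tractable reasoner passes a test suite that is exhaustive for all reasoners.*
3. *Every reasoner that is certifiable in $\mathcal C_{\mathsf{snd}}$ is PTime-hard.*

*Proof.* By Lemma 4.2(1), a linear datalog program with one internal reachability predicate derives exactly the entailed $D$-facts, which proves (1). Claim (2) follows from Theorem 2.1 with $\mathcal T_2$ as the reasoner.

For (3), let $\mathcal F$ have certificate $\Sigma$. For a conjunction or ABox $\beta$, let $\beta^*$ be the least model of $\mathcal T_2$ over $\beta$, extended with a disconnected element $o$ on which all atoms hold. This is a model of $\mathcal T_2$. For $r\in\Sigma$ with body $\beta$, let the subrule $r^+$ keep the disjuncts that hold in $\beta^*$ at $\vec x$, and let $r^-$ keep the others. Let $V=\{r^-\mid r\in\Sigma\}$, and call a model of $\mathcal F$ *generic* if it refutes $V$.

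If a model of $\mathcal F$ violates both $r^+$ and $r^-$ for some $r$, then Lemma 3.4, applied with the empty set of rules, shows that $\mathcal F$ is coNP-hard and hence PTime-hard. We can thus assume that each generic model satisfies all rules $r^+$.

Define a unary UCQ $\theta$ as follows. For each body $\beta$ in $\Sigma$ and each variable $x$ that satisfies $\exists B.E$ in $\beta^*$, include $\beta$ with answer variable $x$.

*Claim. In a generic model, $\theta$ holds at each element in $S$ from which a nonempty balanced walk leads to $E$.*

Fix the label of such a walk. Let $\mathcal P$ be the path ABox with this label, with $S$ at its first individual $p$ and $E$ at its last. For each generic $\mathcal I$ and each element $e$ of $\mathcal I$ that falsifies $\theta$, obtain $\mathcal K(\mathcal I,e)$ from the $\mathsf{sig}(\mathcal T_2)$-structure $\mathcal I\times\mathcal P^*$ by adding a twin $k$ of $(e,p)$ and making $D(k)$ false.

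An assignment of $\vec x$ in $\mathcal K(\mathcal I,e)$ is described by an assignment $\mu$ in $\mathcal I$, an assignment $\nu$ in $\mathcal P^*$, and the set $Z$ of variables sent to $k$, where $\mu(x)=e$ and $\nu(x)=p$ for $x\in Z$. By construction:

(†) A formula $\exists\vec y.\varphi$, with $\varphi$ a conjunction of atoms, holds under $(\mu,\nu,Z)$ exactly if it holds under both $\mu$ and $\nu$ and contains no atom $D(x)$ with $x\in Z$.

We first show that $\mathcal K(\mathcal I,e)\models\Sigma$. Let $(\mu,\nu,Z)$ match the body $\beta$ of $r\in\Sigma$. Some disjunct of $r^+$ holds under $\mu$. It also holds under $\nu$, because $\nu$ extends to a homomorphism $\beta^*\to\mathcal P^*$. Suppose that it contains $D(x)$ with $x\in Z$. Then $D(x)$ holds in $\beta^*$ but is not in $\beta$, so $x$ satisfies $\exists B.E$ or $\exists W.E$ in $\beta^*$. The former implies $\theta(e)$. The latter contradicts Lemma 4.2(3), since $\nu(x)=p$. Hence, the disjunct holds by (†).

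Let $\mathcal G$ be the set of rules that are true in all structures $\mathcal K(\mathcal I,e)$. We show that $\mathcal G$ is decidable. Given a rule with body $\beta$, consider each match $\nu$ of $\beta$ in $\mathcal P^*$ and each $Z\subseteq\nu^{-1}(p)$ such that $\beta$ has no atom $D(x)$ with $x\in Z$. Form a rule $r_{\nu,Z}$ in three steps:

- keep only the disjuncts that hold under $\nu$ and have no atom $D(x)$ with $x\in Z$;
- replace all variables in $Z$ by one new universally quantified variable $z$; and
- add the disjuncts of $\theta(z)$.

By (†), the given rule fails in some $\mathcal K(\mathcal I,e)$ exactly if $\mathcal F$ has a model refuting $V\cup\{r_{\nu,Z}\}$ for one of the finitely many pairs $\nu,Z$. This is decidable by Lemma 3.2(2).

Thus, $\mathcal G$ is a reasoner that entails $\Sigma$, so it is $(\mathcal Q,\mathcal T_2)$-complete. If the claim failed for our walk, starting at $e$ in $\mathcal I$, then $\mathcal P$ would map into $\mathcal K(\mathcal I,e)$ with $p$ sent to $k$. This would give $\mathcal G\cup\mathcal P\not\models D(p)$, although $\mathcal T_2\cup\mathcal P\models D(p)$. The claim follows.

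Finally, take a bracket-labelled graph with distinct vertices $s$ and $t$. Let $\mathcal A$ consist of its edges, the facts $S(s)$, $E(t)$, and $M(s)$ for a fresh foreign predicate $M$, and a disjoint copy of $\mathcal A_V$. Let
$$\mathcal Y=\mathcal Y_V\vee\exists z.[M(z)\wedge\theta(z)].$$
If there is a balanced walk from $s$ to $t$, then each model of $\mathcal F\cup\mathcal A$ either satisfies $\mathcal Y_V$, or is generic and so satisfies $\theta(s)$. Hence $\mathcal F\cup\mathcal A\models\mathcal Y$.

Otherwise, consider the least model of $\mathcal T_2\cup\mathcal A$. For each copy of a body $\beta$ in $\mathcal A_V$, its $\mathsf{sig}(\mathcal T_2)$-reduct maps to $\beta^*$ by sending that copy to $\vec x$ and everything else to $o$. So it falsifies $\mathcal Y_V$. It also falsifies $\theta(s)$, which would imply $B(s,t)$, contrary to Lemma 4.2(2). By soundness, $\mathcal F\cup\mathcal A\not\models\mathcal Y$. □

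## 5. The Limits of Certification for $\mathcal{ALCHI}$

We now turn from examples to a general bound. Let $\sigma$ be the set of predicates in $\mathcal T$ and $\mathcal Q$. A Boolean UCQ $\mathcal Q$ is *monadically rewritable* w.r.t. $\mathcal T$ if some datalog program, whose derived predicates are fresh and have arity at most one, derives its goal from a nonempty $\sigma$-ABox $\mathcal A$ exactly when $\mathcal T\cup\mathcal A\models\mathcal Q$.

**Theorem 5.1.** *Let $\mathcal T$ be an $\mathcal{ALCHI}$-TBox and let $\mathcal Q$ be a UCQ without individuals. Assume that some reasoner that is not coNP-hard is certifiable for $\mathcal Q$ and $\mathcal T$ in $\mathcal C_{\mathsf{snd}}$. Then $\bot$ is monadically rewritable w.r.t. $\mathcal T$. If $\mathcal Q$ is Boolean, then $\mathcal Q$ is monadically rewritable w.r.t. $\mathcal T$ as well.*

**Example 5.2.** Let $\mathcal T=\{\top\sqsubseteq A\sqcup B,\ A\sqcap\exists R.A\sqsubseteq\bot,\ B\sqcap\exists R.B\sqsubseteq\bot\}$. Unsatisfiability w.r.t. $\mathcal T$ can be detected by a datalog program that tracks the parity of walks. On ABoxes with only $R$-facts it is non-2-colourability, which is not definable in monadic datalog by (F2) below. Hence, for every $\mathcal Q$, all reasoners certifiable in $\mathcal C_{\mathsf{snd}}$ are coNP-hard. ◇

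Certifiability for $\mathcal Q$ implies certifiability for $\bot$, so it suffices to prove the theorem for Boolean $\mathcal Q$. A *countermodel* is a model of $\mathcal T$ that falsifies $\mathcal Q$.

The proof has two steps. If $\mathcal Q$ is not monadically rewritable, then some ABox entails $\mathcal Q$ only because of its long cycles. We map this ABox into a structure that locally looks like a product of countermodels, and that therefore satisfies the certificate. Going around a long cycle permutes the factors of the product, so no single countermodel has to fit the whole ABox.

### 5.1 ABoxes Without Short Cycles

The *incidence graph* of an ABox joins each fact to its arguments, with one edge per argument position. The ABox has *girth greater than $g$* if this multigraph has no cycle through at most $g$ facts. It is a *forest* if there is no cycle, and a *tree* if it is also connected. A finite structure $\mathcal H$ has *tree duality* if each ABox $\mathcal X\not\to\mathcal H$ receives a homomorphism from a tree that does not map to $\mathcal H$. We use four known results.

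**(F1)** There are a finite signature $\sigma'$, a conjunction $q_P(\vec x)$ of $\sigma$-atoms for each $P\in\sigma'$, an integer $k$, and a finite set $\mathbf H$ of $\sigma'$-ABoxes with the following properties. Write $\mathcal A^\uparrow=\{P(\vec a)\mid\mathcal A\models q_P(\vec a)\}$, and let $\mathcal X^\downarrow$ replace each fact $P(\vec a)$ of $\mathcal X$ by the atoms of $q_P(\vec a)$.

- For each nonempty $\sigma$-ABox $\mathcal A$, we have $\mathcal T\cup\mathcal A\not\models\mathcal Q$ exactly if $\mathcal A^\uparrow$ maps to a member of $\mathbf H$.
- For each nonempty $\sigma'$-ABox $\mathcal X$ of girth greater than $k$, we have $\mathcal T\cup\mathcal X^\downarrow\not\models\mathcal Q$ exactly if $\mathcal X$ maps to a member of $\mathbf H$.

This combines the translation into monadic disjunctive datalog by Bienvenu, ten Cate, Lutz, and Wolter (2014) with results of Feder and Vardi (1998), as stated by Feier, Kuusisto, and Lutz (2019, Theorems 3.2 and 3.3).

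**(F2)** $\mathcal H$ has tree duality exactly if $\{\mathcal X\mid\mathcal X\not\to\mathcal H\}$ is definable in monadic datalog (Feder & Vardi, 1998).

**(F3)** If $\mathcal X'\not\to\mathcal H$ for finite $\mathcal X'$ and $\mathcal H$, then for each $g$ there is a finite $\mathcal X$ of girth greater than $g$ with $\mathcal X\to\mathcal X'$ and $\mathcal X\not\to\mathcal H$ (Feder & Vardi, 1998).

**(F4)** If a sentence of the guarded fragment, which includes $\mathcal{ALCHI}$, has a model falsifying a Boolean UCQ, then it has a finite such model (Bárány, Gottlob, & Otto, 2014).

We also use a standard covering construction (Gross & Tucker, 1987). Let $\mathcal X$ have girth greater than $2$. Let $\Gamma$ be the free group with one generator $t_{u,f}$ for each fact $f\in\mathcal X$ and each argument $u$ of $f$. The structure $\widetilde{\mathcal X}$ has elements $(u,\gamma)$, with $u$ an individual of $\mathcal X$ and $\gamma\in\Gamma$. For each $f=P(u_1,\dots,u_j)\in\mathcal X$ and $\delta\in\Gamma$, it contains the *lift*
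$$P\big((u_1,\delta t_{u_1,f}^{-1}),\dots,(u_j,\delta t_{u_j,f}^{-1})\big).$$
Then $\widetilde{\mathcal X}\to\mathcal X$, and each $(u,\gamma)$ lies in exactly one lift of each fact containing $u$. Moreover, $\widetilde{\mathcal X}$ is a forest, since a cycle would spell a nonempty reduced word equal to the identity of $\Gamma$.

**Lemma 5.3.** *If $\mathcal Q$ is not monadically rewritable w.r.t. $\mathcal T$, then for each $g\ge2$ there are a $\sigma'$-ABox $\mathcal X$ of girth greater than $g$ and a finite countermodel $\mathcal N_0$ such that $\mathcal T\cup\mathcal X^\downarrow\models\mathcal Q$ and $\widetilde{\mathcal X}^\downarrow\to\mathcal N_0$.*

*Proof.* We can assume that no member of $\mathbf H$ maps to another. If all members had tree duality, we could conjoin the programs from (F2) and replace each predicate $P\in\sigma'$ by $q_P$. By (F1), this would be a monadic rewriting. So there are $\mathcal H_0\in\mathbf H$ and $\mathcal X_0\not\to\mathcal H_0$ such that each tree mapping to $\mathcal X_0$ maps to $\mathcal H_0$.

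The disjoint union $\mathcal X'$ of $\mathcal X_0$ and $\mathcal H_0$ maps to no member of $\mathbf H$. Apply (F3) to each member and take the disjoint union of the results. This gives $\mathcal X\to\mathcal X'$ of girth greater than $\max(g,k)$ that maps to no member of $\mathbf H$. By (F1), $\mathcal T\cup\mathcal X^\downarrow\models\mathcal Q$. On the other hand, each finite part of $\widetilde{\mathcal X}$ is a forest mapping to $\mathcal X'$, and hence to $\mathcal H_0$. By (F1) and compactness, $\widetilde{\mathcal X}^\downarrow$ maps to a countermodel.

To make the countermodel finite, take fresh predicates $L_u$ and $L_f$ for the individuals and facts of $\mathcal X$. Let the guarded sentence $\chi$ state that each $L_u$ is nonempty and that, for each $f=P(u_1,\dots,u_j)$,

- each element of $L_{u_i}$ occurs at position $i$ of an $L_f$-tuple, and
- $L_f(\vec x)$ implies $q_P(\vec x)\wedge L_{u_1}(x_1)\wedge\dots\wedge L_{u_j}(x_j)$.

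Our countermodel satisfies $\chi$ when the new predicates are interpreted by the images of the elements $(u,\gamma)$ and of the lifts of $f$. By (F4), some finite countermodel $\mathcal N_0$ satisfies $\chi$. Since $\widetilde{\mathcal X}$ is a forest, we can use $\chi$ to map each of its trees into $\mathcal N_0$ one fact at a time, sending $(u,\gamma)$ into $L_u$. □

### 5.2 An Incomplete Reasoner that Satisfies the Certificate

*Proof of Theorem 5.1.* Let $\mathcal F$ be certifiable and not coNP-hard, with certificate $\Sigma$. Suppose that the Boolean UCQ $\mathcal Q$ is not monadically rewritable. Let $g\ge2$ bound the number of variables in each body in $\Sigma$ and in each CQ of $\mathcal Q$. Take $\mathcal X$ and $\mathcal N_0$ from Lemma 5.3.

*Choosing Horn subrules.* Two variables of a body $\beta$ are *close* if they are equal or occur in a common atom. A *folding* of a Horn rule $\beta\to\exists\vec y.\varphi$ is a map $\vec x\cup\vec y\to\vec x$ that fixes $\vec x$ and sends the arguments of each role atom of $\varphi$ to close variables.

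For each body $\beta$ in $\Sigma$ that has a match $\mu$ in $\mathcal N_0$, define $\mathcal N_\beta$ as follows. Take one copy of $\mathcal N_0$ for each $x\in\vec x$, and let $\hat x$ be the element $\mu(x)$ in that copy. For distinct close $x$ and $x'$, add the role edges between $\hat x$ and $\hat x'$ that hold between $\mu(x)$ and $\mu(x')$. The projection to $\mathcal N_0$ is a homomorphism and a bisimulation for roles and their inverses, and the added edges respect the role inclusions. Hence $\mathcal N_\beta\models\mathcal T$.

Let $\mathcal N$ be the disjoint union of $\mathcal N_0$ and all $\mathcal N_\beta$. It maps to $\mathcal N_0$, so it is a finite countermodel. Suppose that the body $\beta$ of $r\in\Sigma$ has a match in $\mathcal N$, so that $\mathcal N_\beta$ is defined. By Theorem 3.5, a subrule $r'=(\beta\to\exists\vec y.\varphi)$ is true in $\mathcal N$. Extend the match $x\mapsto\hat x$ to $\varphi$. Compose the extension with the map that sends the copy for $x$ in $\mathcal N_\beta$ to $x$, and everything outside $\mathcal N_\beta$ to one fixed variable. The result is a folding of $r'$.

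*The structure $\mathcal M$.* For individuals of $\mathcal X$, write $u\sim v$ if $u=v$ or both occur in a common fact. Set $\tau(u,u)=1$. For distinct $u\sim v$, the common fact $f$ is unique, and we set $\tau(u,v)=t_{u,f}t_{v,f}^{-1}$. Thus, the lift of $f$ through $(u,\gamma)$ contains $(v,\gamma\tau(u,v))$.

The elements of $\mathcal M$ are the pairs $(u,s)$, where $u$ is an individual of $\mathcal X$ and $s$ is any function from $\Gamma$ to the domain of $\mathcal N$. The concepts and roles in $\sigma$ are interpreted as follows:
$$
\begin{aligned}
(u,s)\in A^{\mathcal M}&\iff s(\gamma)\in A^{\mathcal N}\text{ for all }\gamma,\\
\big((u,s),(v,s')\big)\in R^{\mathcal M}&\iff u\sim v\text{ and }\big(s(\gamma),s'(\gamma\tau(u,v))\big)\in R^{\mathcal N}\text{ for all }\gamma.
\end{aligned}
$$
Let $h$ be a homomorphism from $\widetilde{\mathcal X}^\downarrow$ to $\mathcal N$. Then $u\mapsto(u,h(u,\cdot))$ is a homomorphism from $\mathcal X^\downarrow$ to $\mathcal M$.

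*$\mathcal M$ is locally a product.* Let $U$ be a nonempty set of at most $g$ individuals of $\mathcal X$, and let $\mathcal M_U$ be the substructure induced by the pairs $(u,s)$ with $u\in U$. The incidence graph restricted to $U$ and the facts of $\mathcal X$ has no cycle. We can therefore choose $p(u),p(f)\in\Gamma$ such that $p(f)=p(u)t_{u,f}$ whenever $u\in U$ occurs in $f$. Then $p(v)=p(u)\tau(u,v)$ for all $u\sim v$ in $U$.

Let $U^\circ$ be the structure on $U$ in which all concepts hold everywhere and all roles are interpreted as $\sim$. Substituting $\gamma=\delta p(u)$ in the definition of $\mathcal M$ shows that
$$(u,s)\mapsto\big(u,\ (s(\delta p(u)))_{\delta\in\Gamma}\big)$$
is an isomorphism from $\mathcal M_U$ to the direct product $U^\circ\times\mathcal N^\Gamma$. In particular, $\mathcal M_U\to\mathcal N$.

Each match of a CQ of $\mathcal Q$ would lie in some $\mathcal M_U$, so $\mathcal M$ falsifies $\mathcal Q$. Now consider a match in $\mathcal M$ of the body of $r\in\Sigma$. It lies in some $\mathcal M_U$, so the body has a match in $\mathcal N$ and $r'$ is defined. The Horn rule $r'$ holds in $\mathcal N$. It also holds in $U^\circ$, where witnesses are obtained by composing the folding with the match. Hence it holds in the product $\mathcal M_U$. This proves $\mathcal M\models\Sigma$.

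*$\mathcal M$ defines a reasoner.* Since $\mathcal X$ and $\mathcal N$ are finite, an element $(u,s)$ is given by one of finitely many values $u$ and by finitely many subsets $s^{-1}(d)$ that partition $\Gamma$. Each sentence about $\mathcal M$ therefore translates effectively into a monadic second-order sentence about $\Gamma$ with right multiplication by its generators. The latter structure is the regular tree of reduced words, whose monadic second-order theory is decidable (Rabin, 1969). Hence, the set $\mathcal G$ of all rules true in $\mathcal M$ is a reasoner.

We have $\mathcal G\models\Sigma$ and $\mathcal G\cup\mathcal X^\downarrow\not\models\mathcal Q$, whereas $\mathcal T\cup\mathcal X^\downarrow\models\mathcal Q$. This contradicts Lemma 3.3. □

### 5.3 A Converse for Satisfiability Checking

We finally show that monadic datalog is the right boundary. A *definitional extension* of $\mathcal T$ adds axioms $P\equiv C$, where the $P$ are distinct fresh concept names and each $C$ is an $\mathcal{ALCHI}$-concept over $\mathsf{sig}(\mathcal T)$. The new names make the intermediate results of a reasoner visible to tests.

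**Theorem 5.4.** *Assume that PTime ≠ NP, and let $\mathcal T$ be an $\mathcal{ALCHI}$-TBox. Then $\bot$ is monadically rewritable w.r.t. $\mathcal T$ if and only if, for some definitional extension $\mathcal T'$ of $\mathcal T$, a tractable reasoner is certifiable for $\bot$ and $\mathcal T'$ in $\mathcal C_{\mathsf{snd}}$.*

*Proof.* (⇐) A tractable reasoner is not coNP-hard, and $\mathcal T$ and $\mathcal T'$ have the same satisfiable ABoxes over $\mathsf{sig}(\mathcal T)$. The claim follows from Theorem 5.1.

(⇒) If $\mathcal T$ is unsatisfiable, the test $\langle\emptyset,\bot\rangle$ certifies the unsatisfiable theory. Otherwise, we use the standard template of types (Bienvenu et al., 2014). The *type* of an element in a model of $\mathcal T$ is the set of subconcepts and negated subconcepts of $\mathcal T$ that it satisfies. Let $\mathcal H$ consist of all types, with $A^{\mathcal H}$ the types containing $A$ and $R^{\mathcal H}$ the pairs of types realised along an $R$-edge of some model. The homomorphisms $\mathcal A\to\mathcal H$ are exactly the assignments of types realised in models of $\mathcal T\cup\mathcal A$. By (F2), $\mathcal H$ has tree duality.

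Call a set $S$ of types *definable* if it is the set of answers in $\mathcal H$ to a tree-shaped unary CQ, possibly without atoms. The definable sets include the set of all types and each $A^{\mathcal H}$. They are closed under intersection and under images and preimages along roles. Obtain $\mathcal T'$ by defining, for each definable $S$, a name $P_S$ for the elements whose type is in $S$. Let $\mathcal F$ consist of all safe rules with at most two variables and head $P_S(x)$ or $\bot$ that $\mathcal T'$ entails. This is a sound and tractable reasoner. By Theorem 2.1, it remains to show that it is $(\bot,\mathcal T')$-complete.

Assume that $\mathcal F\cup\mathcal A'$ is satisfiable. For each individual $a$, let $S_a$ be the least set for which $P_{S_a}(a)$ is derived. These sets are nonempty and *arc consistent*: they respect all unary facts, and for each fact $R(a,b)$, every type in $S_a$ has an $R$-successor in $S_b$ and every type in $S_b$ has an $R$-predecessor in $S_a$.

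Obtain $\mathcal A$ from $\mathcal A'$ by replacing each fact $P_S(a)$ with a fresh copy, rooted at $a$, of a tree defining $S$. Assign to each new individual the set of its values under the matches of that tree in $\mathcal H$ that send the root into $S_a$. The resulting sets are nonempty and arc consistent on $\mathcal A$. Hence, each tree that maps to $\mathcal A$ can be mapped to $\mathcal H$ one edge at a time. By tree duality, $\mathcal A\to\mathcal H$. The corresponding model of $\mathcal T$ gives $a$ a type in $S$ whenever $P_S(a)\in\mathcal A'$, so it expands to a model of $\mathcal T'\cup\mathcal A'$. □

## 6. Conclusion

We have shown that an exhaustive test suite and a scalable complete reasoner can both exist although, unless PTime = NP, no tractable sound first-order reproducible reasoner can be certified. Neither better test suites nor adaptive testing can close this gap. For Boolean queries over $\mathcal{ALCHI}$, the certification of such reasoners cannot go beyond monadic datalog.

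Two questions remain open. We do not know which non-Boolean queries admit tractable certifiable reasoners; for them, Theorem 5.1 constrains only satisfiability checking. We also do not know whether Theorem 5.1 remains true when the tester is promised a tractable reasoner, as is the case for Theorem 4.1.

## References

Bárány, V., Gottlob, G., & Otto, M. (2014). Querying the guarded fragment. *Logical Methods in Computer Science, 10*(2).

Bienvenu, M., ten Cate, B., Lutz, C., & Wolter, F. (2014). Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP. *ACM Transactions on Database Systems, 39*(4).

Cuenca Grau, B., Motik, B., Stoilos, G., & Horrocks, I. (2012). Completeness guarantees for incomplete ontology reasoners: Theory and practice. *Journal of Artificial Intelligence Research, 43*, 419–476. arXiv:1401.4604.

Cuenca Grau, B., Motik, B., Stoilos, G., & Horrocks, I. (2013). Computing datalog rewritings beyond Horn ontologies. In *Proc. IJCAI*. arXiv:1304.1402.

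Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing, 28*(1), 57–104.

Feier, C., Kuusisto, A., & Lutz, C. (2019). Rewritability in monadic disjunctive datalog, MMSNP, and expressive description logics. *Logical Methods in Computer Science, 15*(2). arXiv:1701.02231.

Greenlaw, R., Hoover, H. J., & Ruzzo, W. L. (1995). *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press.

Gross, J. L., & Tucker, T. W. (1987). *Topological Graph Theory*. Wiley.

Hernich, A., Lutz, C., Papacchini, F., & Wolter, F. (2017). Dichotomies in ontology-mediated querying with the guarded fragment. In *Proc. PODS*. arXiv:1804.06894.

Lutz, C., & Wolter, F. (2017). The data complexity of description logic ontologies. *Logical Methods in Computer Science, 13*(4). arXiv:1611.02453.

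Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society, 141*, 1–35.

Reps, T. (1996). On the sequential nature of interprocedural program-analysis problems. *Acta Informatica, 33*, 739–757.

Schaerf, A. (1993). On the complexity of the instance checking problem in concept languages with existential quantification. *Journal of Intelligent Information Systems, 2*(3), 265–278.

Stoilos, G., Cuenca Grau, B., & Horrocks, I. (2010). Completeness guarantees for incomplete reasoners. In *Proc. ISWC*.
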